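# Minimax estimation for symmetric pure jump Lévy processes with noisy or missing time stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric pure jump Lévy process in $\mathbb R^d$ is sampled on a regular grid of $[0,T]$. The time stamps carry errors of size at most $\delta$, independent of the process and otherwise arbitrary, so that the order of the observations is lost. We study the minimax $\mathbb L^2$-risk for the Lévy density away from the origin, under Sobolev smoothness. The characteristic exponent is assumed to behave regularly like $|u|^\alpha$ at zero and to grow at most logarithmically. The sampling interval is fixed or, for compound Poisson processes, arbitrary in $(0,1]$. For $\ln T\le\delta\le T$, the minimax rate is the usual one with $T$ replaced by $T/\delta^{1-d/\alpha}$, $T/\ln\delta$ or $T$, according as $d<\alpha$, $d=\alpha$ or $d>\alpha$. In these classes, erasing all time stamps leaves the rate unchanged if and only if the process is transient. The lower bound comes from an inequality which controls the information in the unordered values of a random walk by the size of its range.

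**Keywords.** Lévy processes. Minimax rates. Noisy sampling times. Unordered data. Range of a random walk. Transience.

## 1. Introduction

Lévy processes are the basic models for quantities that move by jumps, and the estimation of their Lévy density from exact discrete observations is well understood. We refer to Figueroa-López (2009) and Comte and Genon-Catalot (2009) for high frequency data, and to Neumann and Reiß (2009), Kappus and Reiß (2010) and Comte and Genon-Catalot (2010a) for low frequency data.

Comte and Genon-Catalot (2010b) asked how far the Fourier method survives imperfect data. They treated two defects separately: irregular sampling times, and additive noise on the values. Take a sampling interval $\Delta$, a horizon $T=n\Delta$, Sobolev smoothness $a$, and increments whose characteristic function decays like $|u|^{-\beta\Delta}$. They showed that the rate $T^{-2a/(2a+2\beta\Delta+1)}$ persists if the noise is small enough. Bec and Lacour (2015) and Kappus (2018) went further on irregular sampling, and Vetter (2014) on additive noise. All these methods need to know which observation follows which.

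Here the two defects meet: the noise falls on the recorded times. Let $(L_t)$ be a Lévy process in $\mathbb R^d$ with

$$\mathbb E e^{iu\cdot L_t}=e^{-t\Psi(u)},\qquad \Psi(u)=\int(1-\cos u\cdot x)\,\nu(x)dx, \tag{1}$$

where the Lévy density $\nu$ is even. We observe the *unordered* collection, with multiplicities,

$$\{(\tau_k,L_{k\Delta}),\ k=1,\dots,n\},\qquad |\tau_k-k\Delta|\le\delta . \tag{2}$$

The index $k$ is not observed. The stamps $(\tau_k)$ are independent of the process and otherwise arbitrary. A typical case is a coarse clock, which gives the same stamp to a whole batch of values. When $\delta=T$, all stamps may be equal, and only a cloud of points remains.

Once $\delta$ exceeds $\Delta$, the increments can no longer be formed. Nevertheless, under the assumptions of Section 2, $\nu$ can be estimated at a polynomial rate for every $\delta$. For $\ln T\le\delta\le T$, the minimax rate is

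$$\big(T/G(\delta)\big)^{-2a/(2a+2\beta\Delta+d)},$$

where $G(\delta)$ is the order of the expected time spent in the unit ball up to time $\delta$ (Theorem 6.1). For a process with finite variance and no time stamps, the effective sample size is $\sqrt T$ on the line, $T/\ln T$ in the plane, and $T$ in higher dimensions. We know of no earlier minimax rate for this problem.

The estimator uses pairs of observations in place of increments. It rests on the formula for the structure factor of an ideal chain, which is classical in polymer physics. The fluctuations of related quadratic functionals of local times were found by Chen *et al.* (2010) and Marcus and Rosen (2009). Learning linear dynamics from unordered data has been studied by Huang and Schneider (2009) and Tran *et al.* (2026).

The main difficulty is to show that no other use of the data does better, since the likelihood is a sum over all orderings of the points. The closest earlier work concerns the broken sample problem, where the pairing between the coordinates of i.i.d. pairs is lost. Bai and Hsing (2005) and Jiao *et al.* (2025) compute the second moment of that likelihood ratio through the cycles of a uniform permutation. We borrow the idea of a second moment organized by cycles. In our setting the points are dependent, and the unknown permutation must link them into a single path. Theorem 5.1 deals with this, and requires no symmetry of the steps.

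Section 2 gives the assumptions, and Section 3 the systematic bias and examples. The estimator is built in Section 4. Section 5 contains the information inequality and Section 6 the minimax rates. Section 7 discusses the limits of the results. Proofs are in Section 8, and the classical tools they use are stated in the Appendix.

## 2. Notations and assumptions.

We write $h^*(u)=\int e^{iu\cdot x}h(x)dx$ and call the support of $h^*$ the spectrum of $h$. Convolution is denoted by $\star$, and the Kullback–Leibler divergence by $\mathrm{KL}$. We set

$$\rho(u)=\min(|u|,1),\quad \langle x\rangle=1+|x|,\quad S_k=L_{k\Delta},\quad Z_k=S_k-S_{k-1},\quad \psi=e^{-\Delta\Psi}.$$

Throughout, $0<\Delta\le1$, $T=n\Delta\ge e$ and $0\le\delta\le T$. By conditioning, we take the stamps to be deterministic.

Fix a closed cube $I$ with nonempty interior and $0\notin I$, and let $\|\cdot\|_I$ be the norm of $\mathbb L^2(I)$. Fix also $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ equal to 1 near $I$. Given $0<\alpha\le2$, $\beta\ge0$, $a>0$ and $K\ge1$, let $\mathcal C$ be the class of Lévy densities satisfying:

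- **(H1)** $\nu$ is even, and the process is given by (1).
- **(H2)** $K^{-1}\rho(u)^\alpha\le\Psi(u)\le\overline\Psi(u):=K\rho(u)^\alpha+\beta\ln^+|u|$.
- **(H3)** $\Psi$ is $C^d$ outside 0, and $|\partial^j\Psi(u)|\le K\rho(u)^{\alpha-|j|}$ for $1\le|j|\le d$.
- **(H4)** $\int(1+|u|^2)^a|(\chi\nu)^*(u)|^2du\le K$.

The index $\alpha$ describes the large jumps. The index $\beta$ describes the small jumps and has the same role as in Comte and Genon-Catalot (2010b). If $\beta=0$, averaging $\Psi\le K$ against a Gaussian law with large variance gives $\int\nu\le K$, so the process is compound Poisson.

**Convention on constants.** Constants may depend on $d,\alpha,\beta,a,K,I,\chi$ and on the fixed kernels below. If $\beta>0$, they may also depend on $\Delta$. If $\beta=0$, they do not, so the results then cover high and low frequency at once.

Define

$$G(t)=\begin{cases}(1+t)^{1-d/\alpha}& \text{if } d<\alpha,\\ \ln(e+t)&\text{if } d=\alpha,\\ 1&\text{if } d>\alpha.\end{cases}$$

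In polar coordinates, one finds

$$\int_{|u|\le1}\min(t,|u|^{-\alpha})\,du\asymp G(t),\qquad t\ge1. \tag{3}$$

By the Chung–Fuchs criterion (A1), the processes of $\mathcal C$ are transient if $d>\alpha$ and recurrent otherwise.

## 3. Systematic bias and examples.

Let $\zeta$ be smooth and even, with $0\le\zeta\le1$, equal to 1 on $\{|u|\le1/2\}$ and to 0 outside the unit ball. For a cutoff $m\ge1$, set

$$\mathcal T_mF(x)=-\frac1{(2\pi)^d}\int F(u)\zeta(u/m)e^{-iu\cdot x}du,\qquad \nu_m=\mathcal T_m\Psi .$$

**Lemma 3.1.** *For $\nu\in\mathcal C$ and $m\ge1$, $\|\nu_m-\nu\|_I^2\le Cm^{-2a}$.*

The following processes belong to $\mathcal C$ for any $a$, provided $K$ is large enough.

**Example 1.** The compound Poisson process with Gaussian jumps, $\Psi(u)=1-e^{-|u|^2/2}$. Here $\alpha=2$ and $\beta=0$.

**Example 2.** The symmetric variance Gamma process, $\Psi(u)=\frac\beta2\ln(1+|u|^2)$. Here $\alpha=2$. The Lévy density
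$$\nu_{VG}(x)=\frac\beta2\int_0^\infty(4\pi s)^{-d/2}e^{-|x|^2/(4s)-s}\,\frac{ds}s$$
is smooth outside 0.

**Example 3.** The compound Poisson process with isotropic stable jumps, $\Psi(u)=1-e^{-|u|^\alpha}$. Here $\beta=0$.

## 4. Estimator for a fixed cutoff parameter.

Summing the characteristic functions of the increments over all lags gives

$$\gamma(u)=\Delta\sum_{r\ge1}\psi(u)^r=\frac{\Delta}{e^{\Delta\Psi(u)}-1}.$$

This function determines the exponent:

$$\Psi=\Lambda(\gamma),\qquad \Lambda(y)=\Delta^{-1}\ln(1+\Delta/y).$$

To estimate a sum over all lags, one need not know the lag of any given pair. We use the stamps only to discard pairs which are certainly far apart in time. For $u\neq0$, let $H(u)=K\rho(u)^{-\alpha}\ln T$ and

$$Q(u)=\frac\Delta n\sum_{j<k}a_{jk}(u)\cos\big(u\cdot(S_k-S_j)\big),\qquad a_{jk}(u)=\mathbf 1_{|\tau_j-\tau_k|\le2\delta+H(u)}. \tag{4}$$

Each term is symmetric in $(j,k)$, so $Q$ is a function of the data (2).

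Like a periodogram, $Q$ must be smoothed. Let $W$ be bounded, even and supported in the unit ball, with integral 1 and vanishing moments of orders $1,\dots,d-1$. Put $\underline\gamma=\Delta/(e^{\Delta\overline\Psi}-1)$, a known lower bound for $\gamma$. For a bandwidth $b>0$, define

$$\hat\gamma(u)=\int W(v)Q(u-bv)dv,\qquad \hat\Psi=\Lambda\big(\max(\hat\gamma,\underline\gamma/2)\big),\qquad \hat\nu_m=\mathcal T_m\hat\Psi. \tag{5}$$

**Proposition 4.1.** *Let $N=T/G(\delta\vee\ln T)$, $m\ge1$ and $b=(m^{2\beta\Delta}/N)^{1/(2d)}$. There are constants $b_0,C>0$ such that, if $b\le b_0$, then for all $\nu\in\mathcal C$ and all stamps satisfying (2),*

$$\mathbb E\|\hat\nu_m-\nu\|_I^2\le C\Big(m^{-2a}+\frac{m^{2\beta\Delta+d}}N\Big).$$

**Remark 4.1.** One may always replace the stamps by 0 and take $\delta=T$. The resulting bound holds under any corruption of the stamps, even one that depends on the path.

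## 5. Information in an unordered sample.

Let $\kappa$ be an even continuous probability density on $\mathbb R^d$ such that

$$\kappa^*(u)=0\ \text{ for }|u|>1,\qquad \kappa(x)\asymp\langle x\rangle^{-r}\ \text{ for some }r>d, \tag{6}$$

and let $f=\kappa\star\kappa$.

In the next theorem, $(S_k)$ is a general random walk started at 0, with step law $\mu_0$ or $\mu_1$. We observe the unordered collection $\{S_1,\dots,S_w\}$ and are also told the endpoint $S_w$. Let $P_0$ and $P_1$ be the two laws of this observation. The range $R_w$ is the number of cells $z+[0,1)^d$, $z\in\mathbb Z^d$, visited by $S_1,\dots,S_w$.

**Theorem 5.1.** *There are $\varepsilon_0,C>0$, depending only on $\kappa$, with the following property. Let $0<p<1$ and $\varepsilon\le\varepsilon_0$. Assume that*

$$\mu_0(dx)\ge pf(x)dx,\qquad \mu_1(dx)=\mu_0(dx)+ph(x)dx,$$

*where $|h|\le\varepsilon\kappa$ and $h^*(u)=0$ for $|u|\le2$. Then, for every $w\ge1$,*

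$$\mathrm{KL}(P_1,P_0)\le C\varepsilon^2\min\big(pw,\ \mathbb E_0R_w\big).$$

For the ordered path, the divergence is $w\,\mathrm{KL}(\mu_1,\mu_0)$, so every step counts. Without the order, a cell contributes at most a constant times $\varepsilon^2$, however often it is visited. The range is bounded by a standard first-visit argument, in the spirit of Dvoretzky and Erdős (1951).

**Lemma 5.1.** *If $S_k=L_{k\Delta}$ with $\nu\in\mathcal C$, and $t=w\Delta\ge1$, then $\mathbb ER_w\le Ct/G(t)$.*

## 6. Minimax rates.

Let

$$\mathcal R(\delta)=\inf_{\hat\nu}\ \sup_{\nu\in\mathcal C}\ \sup_{(\tau_k)}\ \mathbb E\|\hat\nu-\nu\|_I^2 .$$

The infimum is over all estimators based on (2), and the last supremum is over all stamps with errors at most $\delta$.

**Theorem 6.1.** *Let $s=2a/(2a+2\beta\Delta+d)$, and assume that $K$ is large enough in terms of $d,\alpha,\beta,a,I,\chi$. There are constants $c,C,T_0>0$ such that, for $T\ge T_0$ and $0\le\delta\le T$,*

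$$c\Big(\frac{G(\delta)}T\Big)^{s}\le\mathcal R(\delta)\le C\Big(\frac{G(\delta\vee\ln T)}T\Big)^{s}.$$

*The constants are uniform in $\Delta\in(0,1]$ if $\beta=0$, and may depend on $\Delta$ if $\beta>0$. The upper bound is attained by (5). The lower bound already holds for stamps rounded to a known grid.*

**Corollary 6.1.** *Under the same assumptions, with $\Delta$ fixed if $\beta>0$:*

- *If $\ln T\le\delta\le T$, then $\mathcal R(\delta)\asymp(G(\delta)/T)^s$.*
- *In the transient case $d>\alpha$, $\mathcal R(\delta)\asymp T^{-s}$ for all $0\le\delta\le T$.*
- *In the recurrent case $d\le\alpha$, $\mathcal R(T)/\mathcal R(0)\to\infty$ as $T\to\infty$.*

The first two points are immediate. The third holds because $G(T)/G(\ln T)\to\infty$ when $d\le\alpha$. Table 1 lists the cases.

| Case | Rate for $\ln T\le\delta\le T$ | Rate without stamps |
|---|---|---|
| $d=1$, $\alpha=2$ | $(T/\sqrt\delta)^{-s}$ | $T^{-s/2}$ |
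| $d=1$, $1<\alpha<2$ | $(T/\delta^{1-1/\alpha})^{-s}$ | $T^{-s/\alpha}$ |
| $d=\alpha=1$ or $d=\alpha=2$ | $(T/\ln\delta)^{-s}$ | $(T/\ln T)^{-s}$ |
| $d>\alpha$ | $T^{-s}$ | $T^{-s}$ |

Table 1. Minimax rates over $\mathcal C$.

On the line, the classes containing Examples 1 and 2 fall in the first row. Without stamps, their minimax rate is exactly the square root of the usual rate $T^{-2a/(2a+2\beta\Delta+1)}$. Heavier tails make the problem easier, because the path overlaps itself less.

## 7. Concluding remarks

In the classes studied here, the cost of timing errors is set by the recurrence of the process. Smoothness and small jumps enter only through the exponent $s$.

Symmetry is needed for our upper bound, and asymmetry raises a real obstacle. For any random walk, the points $S_k-S_{n+1}$, $k=n,\dots,1$, form a walk with reflected step law. Without stamps, the cloud considered up to translation therefore has the same law under $\nu$ and under $\nu(-\,\cdot)$.

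Several questions are not settled here. In the recurrent case with $\delta<\ln T$, our bounds differ by a factor of order at most $G(\ln T)^s$. The lower bound is proved for rounding errors, and not for i.i.d. errors. The estimator uses $\delta$ and the parameters of the class, so it is not adaptive. Infinite activity with $\Delta\to0$ is not covered.

## 8. Proofs

### 8.1. Proof of Lemma 3.1.

The average of $1-\cos u\cdot y$ over $|u|\le1$ is at least $c\min(|y|^2,1)$. So (H2) gives $\int\min(|y|^2,1)\nu(y)dy\le C$. Let $\varphi_m=m^d\varphi_1(m\,\cdot)$ be the Schwartz function with Fourier transform $\zeta(\cdot/m)$. By Fubini's theorem,

$$\nu_m(x)=\int\Big[\frac{\varphi_m(x-y)+\varphi_m(x+y)}2-\varphi_m(x)\Big]\nu(y)dy .$$

Choose $\eta\in(0,1)$ such that $\chi=0$ on $\{|y|\le\eta\}$ and $\chi=1$ within distance $\eta$ of $I$. Outside the ball of radius $\eta$, $\varphi_m$ and its second derivatives are $O(m^{-a})$.

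Let $x\in I$. By Taylor's formula, the region $|y|\le\eta$ contributes $O(m^{-a})$. By symmetry, the region $|y|>\eta$ contributes

$$\varphi_m\star(\chi\nu)(x)+\int_{|y|>\eta}\big[\varphi_m(x-y)(1-\chi(y))-\varphi_m(x)\big]\nu(y)dy,$$

and the last integral is $O(m^{-a})$. Finally, (H4) and Plancherel's formula give $\|\varphi_m\star(\chi\nu)-\chi\nu\|_{\mathbb L^2}\le Cm^{-a}$. □

### 8.2. Proof of Proposition 4.1.

Write $\delta'=\delta\vee\ln T$ and $M=m^{\beta\Delta}$, so that $b^{2d}=M^2/N$. Let $\Gamma=\gamma+\Delta=\Delta/(1-\psi)$, and abbreviate $\rho(u)$ to $\rho$. We have
$$\max(\Delta,1/\overline\Psi)\le\underline\gamma+\Delta\le\Gamma\le\Delta+1/\Psi,\qquad \underline\gamma=e^{-\Delta\overline\Psi}(\underline\gamma+\Delta).$$
With our convention on constants, (H2) therefore gives

$$c\rho^{-\alpha}\le\underline\gamma+\Delta\le\Gamma\le C\rho^{-\alpha}\quad(u\ne0),\qquad \underline\gamma\ge c\rho^{-\alpha}/M\quad(0<|u|\le m). \tag{7}$$

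Let $A\ge6$ be a constant, chosen in Step 1. Set $b_0=1/A$ and $\Omega=\{Ab\le|u|\le m\}$. For $u\in\Omega$ we have $\rho\ge Ab$, so $\rho/2\le\rho(v)\le3\rho/2$ whenever $|v-u|\le3b$. Since $\alpha\le2d$ and $N\le T$, we also have

$$T\rho^\alpha\ge A^\alpha Tb^{2d}\ge A^\alpha M^2,\qquad u\in\Omega. \tag{8}$$

**Step 1. The mean.** All pairs with $(k-j)\Delta\le H(u)$ appear in (4), and $H\Psi\ge\ln T$. Hence

$$0\le\gamma-\mathbb EQ\le\Delta\sum_{l\ge1}\frac ln\psi^l+\Delta\sum_{l\Delta>H}\psi^l\le\frac{\Gamma^2+\Gamma}T\le\frac{C\rho^{-2\alpha}}T .$$

Next, $\gamma=\Theta(\Psi)$ with $\Theta(z)=\Delta\sum_{l\ge1}e^{-l\Delta z}$. Using $l^i\le l(l+1)\cdots(l+i-1)$, we get $|\Theta^{(i)}|\le i!\,\Theta(\Theta+\Delta)^i$. The chain rule, (H3) and (7) then yield

$$|\partial^j\gamma|\le C\gamma\rho^{-|j|},\qquad1\le|j|\le d .$$

In particular $|\nabla\ln\gamma|\le C/\rho$, so $\gamma(v)\le C\gamma(u)$ for $u\in\Omega$ and $|v-u|\le b$. Let $\bar\gamma=\mathbb E\hat\gamma$. By Taylor's formula, the moment conditions on $W$, and (7),

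$$|\bar\gamma-\gamma|\le C\gamma\Big[\Big(\frac b\rho\Big)^d+\frac M{T\rho^\alpha}\Big]\quad\text{on }\Omega, \tag{9}$$

with $C$ independent of $A$. By (8), we can fix $A$ so that $|\bar\gamma-\gamma|\le\gamma/4$ on $\Omega$.

**Step 2. Covariances.** Let $\tilde Q$ be defined as $Q$, with the cosine replaced by the complex exponential. Then $Q(u)=(\tilde Q(u)+\tilde Q(-u))/2$. The telescoping identity

$$e^{iu\cdot(S_k-S_j)}-\psi^{k-j}=\sum_{l=j+1}^ke^{iu\cdot(S_{l-1}-S_j)}(e^{iu\cdot Z_l}-\psi)\psi^{k-l}$$

gives the martingale decomposition

$$\tilde Q(u)-\mathbb E\tilde Q(u)=\frac1T\sum_{l=2}^n(e^{iu\cdot Z_l}-\psi(u))Y_l(u),\qquad Y_l(u)=\Delta\sum_{j<l}c_{jl}(u)e^{iu\cdot(S_{l-1}-S_j)}. \tag{10}$$

Here $c_{jl}(u)=\Delta\sum_{k\ge l}a_{jk}(u)\psi(u)^{k-l}$ is deterministic and lies in $[0,\Gamma(u)]$. It vanishes unless $(l-j)\Delta\le D(u):=4\delta+H(u)$.

Set $J(t)=\min(\delta',\rho(t)^{-\alpha})$ and $\Gamma_u(t)=\Delta\sum_{0\le i\le D(u)/\Delta}\psi(t)^i$. Since $D(u)\le C\delta'\rho(u)^{-\alpha}$, (7) and (3) give

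$$\Gamma_u(t)\le\min\big(\Gamma(t),\ C\rho(u)^{-\alpha}J(t)\big),\qquad\sup_{t_0}\int_{|t-t_0|\le3}J(t)dt\le CG(\delta'). \tag{11}$$

For lags $0=r_0\le r_1\le\dots\le r_q$, independence of the increments gives

$$\mathbb E\prod_{j=1}^qe^{iv_j\cdot(S_{l-1}-S_{l-1-r_j})}=\prod_{j=1}^q\psi(v_j+\dots+v_q)^{r_j-r_{j-1}} .$$

Summing over the lags and over the permutations $\pi$ that order them, we obtain

$$\Big|\mathbb E\prod_{j=1}^qY_l(v_j)\Big|\le\prod_{j=1}^q\Gamma(v_j)\ \sum_\pi\prod_{j=1}^q\Gamma_{v_{\pi(j)}}\big(v_{\pi(j)}+\dots+v_{\pi(q)}\big). \tag{12}$$

Note that $\overline{Y_l(v)}=Y_l(-v)$. For $q=2$, (11) and (12) give
$$|\mathbb EY_l(u)\overline{Y_l(v)}|\le C(\rho(u)\rho(v))^{-2\alpha}J(u-v).$$
Moreover $\mathbb E|e^{iu\cdot Z_1}-\psi|^2=1-\psi^2\le2\Delta/\Gamma\le C\Delta\rho^\alpha$. The terms of (10) are orthogonal and $Z_l$ is independent of $Y_l$. Hence

$$|\mathrm{Cov}(Q(u),Q(v))|\le\frac CT(\rho(u)\rho(v))^{-3\alpha/2}\big[J(u-v)+J(u+v)\big]. \tag{13}$$

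**Step 3. Fourth moment.** We show that

$$\mathbb E|\hat\gamma(u)-\bar\gamma(u)|^4\le C\rho^{-6\alpha}(Nb^d)^{-2},\qquad u\in\Omega. \tag{14}$$

Fix $u\in\Omega$, let $W_b=b^{-d}W(\cdot/b)$, and define

$$\xi_l(z)=\int W_b(u-v)(e^{iv\cdot z}-\psi(v))Y_l(v)dv,\qquad B(z)=\sup_{|v-u|\le b}|e^{iv\cdot z}-\psi(v)|\le2 .$$

Then $\hat\gamma(u)-\bar\gamma(u)=T^{-1}\sum_l\mathrm{Re}\,\xi_l(Z_l)$ is a sum of martingale differences.

To bound $\mathbb E|\xi_l(z)|^4$, apply (12) with two frequencies within $b$ of $u$ and two within $b$ of $-u$. A sum of one or three of them lies within $3b$ of $\pm u$. So in each product over $j$, the factors $j=2$ and $j=4$ are at most $C\rho^{-\alpha}$. We integrate the factor $j=1$ in $v_{\pi(1)}$, and then the factor $j=3$ in $v_{\pi(3)}$. By (11), each integration against $|W_b|$ gives at most $C\rho^{-\alpha}G(\delta')b^{-d}$. Therefore

$$\mathbb E|\xi_l(z)|^4\le B(z)^4V^2,\qquad V=C\rho^{-4\alpha}G(\delta')b^{-d}.$$

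We also have $\mathbb EB(Z_1)^2\le C\Delta\rho^\alpha$. Indeed:

- If $|u|\le1$, then $B(z)\le2\min(1,|u||z|)+C\Delta\rho^\alpha$. Moreover $\mathbb E\min(1,|u|^2|Z_1|^2)$ is at most a constant times the average of $1-\psi$ over the ball of radius $|u|$, hence at most $C\Delta\rho^\alpha$.
- If $|u|>1$ and $\beta=0$, then $\mathbb P(Z_1\ne0)\le K\Delta$ and $B(0)\le K\Delta$.
- If $|u|>1$ and $\beta>0$, the bound is trivial, because $C$ may depend on $\Delta$.

By Minkowski's inequality, the conditional second moment of $\xi_l(Z_l)$ given the past has $\mathbb L^2$-norm at most $V\,\mathbb EB(Z_1)^2\le C\Delta\rho^\alpha V$. Also $\mathbb E|\xi_l(Z_l)|^4\le C\Delta\rho^\alpha V^2$. Rosenthal's inequality (A2) thus bounds the left side of (14) by

$$C\Big(\frac{\rho^\alpha V}T\Big)^2\Big(1+\frac1{T\rho^\alpha}\Big).$$

With (8), this proves (14).

**Step 4. Linearization.** We have $\Lambda'(y)=-1/(y(y+\Delta))$ and $0<\Lambda''(y)\le2/(y^2(y+\Delta))$. By (7), for $y\ge\underline\gamma/2$,
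$$|\Lambda'(y)|\le C\rho^\alpha/\underline\gamma,\qquad \Lambda''(y)\le C\rho^\alpha/\underline\gamma^2.$$
On $\Omega$, write $\hat\Psi-\Psi=F_1+F_2+F_3$, where

$$F_1=\Lambda(\bar\gamma)-\Lambda(\gamma),\qquad F_2=\Lambda'(\bar\gamma)(\hat\gamma-\bar\gamma).$$

The remainder satisfies

$$|F_3|\le C\rho^\alpha\underline\gamma^{-2}(\hat\gamma-\bar\gamma)^2\le CM^2\rho^{3\alpha}(\hat\gamma-\bar\gamma)^2. \tag{15}$$

If $\hat\gamma\ge\underline\gamma/2$, this is Taylor's formula. Otherwise $|\hat\gamma-\bar\gamma|\ge\underline\gamma/4$, and it follows from the bound on $\Lambda'$.

Extend the $F_i$ by zero, and let $F_0=(\hat\Psi-\Psi)\mathbf 1_{|u|<Ab}$. Then $\hat\nu_m-\nu_m=\sum_{i=0}^3\mathcal T_mF_i$. Note that $\|\mathcal T_mF\|_I\le C\min(\|F\|_{\mathbb L^1},\|F\|_{\mathbb L^2})$.

*The term $F_0$.* Since $0\le\hat\Psi\le\Lambda(\underline\gamma/2)\le2\overline\Psi$, we have $\|F_0\|_{\mathbb L^1}\le Cb^d$.

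*The term $F_1$.* By (9) and $M/T\le b^d$,
$$|F_1|\le C|\bar\gamma-\gamma|/(\gamma\Gamma)\le Cb^d(1+\rho^{\alpha-d}).$$
Use the $\mathbb L^1$-norm on $|u|\le1$ and the $\mathbb L^2$-norm elsewhere. This gives $\|\mathcal T_mF_1\|_I^2\le Cm^db^{2d}$.

*The term $F_3$.* By (14) and (15), $\mathbb E\|F_3\|_{\mathbb L^2}^2\le Cm^dM^4(Nb^d)^{-2}=Cm^dM^2/N$.

*The term $F_2$.* Bound $\mathbf 1_I$ by a nonnegative integrable function with spectrum in the unit ball, and expand the square. This gives

$$\mathbb E\|\mathcal T_mF_2\|_I^2\le C\iint_{|u-u'|\le1}|\mathbb EF_2(u)F_2(u')|\,du\,du' .$$

Now use $|\Lambda'(\bar\gamma)|\le CM\rho^{2\alpha}$, the definition of $\hat\gamma$, and (13). The remaining powers of $\rho$ are positive. After shifting $u$ and $u'$ by at most $b$, we obtain from (11) the bound

$$\frac{CM^2}T\int_{|u|\le2m}\int_{|u'-u|\le3}[J(u-u')+J(u+u')]\,du'\,du\le\frac{Cm^dM^2}N .$$

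All four contributions are at most $Cm^dM^2/N$. Lemma 3.1 completes the proof. □

### 8.3. Proof of Theorem 5.1.

We cut the path into pieces by a splitting of the kind introduced by Nummelin (1978). We then reveal the pieces, but not their order.

**Step 1. Splitting.** Fix an even Schwartz probability density $\theta$ with spectrum in the unit ball. Poisson's formula (A3) gives, with sums over $z\in\mathbb Z^d$,

$$\sum_z\kappa(x-z)=\sum_z\theta(x-z)=1,\qquad\sum_z\kappa(x-z)\kappa(y-z)=f(y-x).$$

Define

$$s_z(x,y)=\frac{\theta(x-z)\,h(y-x)}{\kappa(x-z)\,\kappa(y-z)} .$$

By (6), $\kappa(y-x)\le C\kappa(y-z)\langle x-z\rangle^r$. Hence $|s_z|\le\eta:=C\varepsilon$. We choose $\varepsilon_0$ so that $\eta\le1/112$.

Write $\mu_0=pf\,dx+(1-p)\mu'$. Under hypothesis $\iota\in\{0,1\}$, generate a step from $x$ as follows.

- With probability $1-p$, make an *ordinary step* with law $\mu'$.
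- With probability $p$, make a *switch*. Draw a label $z$ with probability $\kappa(x-z)$. Then draw the new position $y$ with density $\kappa(y-z)(1+\iota s_z(x,y))$.

The last function is a density because $\int h=0$. Summing over $z$ shows that the step has law $\mu_\iota$.

Let $z_1,\dots,z_q$ be the labels of the switches among the $w$ steps. They cut the path into pieces numbered $0,\dots,q$. Piece $i$ has a starting point $y_i$, with $y_0=0$, and a list of ordinary steps with sum $\ell_i$. It ends at $x_i=y_i+\ell_i$. Its entrance label is $z_i$ if $i\ge1$, and its exit label is $z_{i+1}$ if $i<q$. Let $X$ be the ordered list of the pieces, with all these attributes.

As reference measure, take counting measure for the discrete attributes, $\mu'$ for each ordinary step, and Lebesgue measure for $y_1,\dots,y_q$. The density of $X$ under hypothesis 0 and the likelihood ratio are

$$p^q(1-p)^{w-q}\prod_{i=1}^q\kappa(x_{i-1}-z_i)\kappa(y_i-z_i),\qquad\mathcal L(X)=\prod_{i=1}^q\big(1+s_{z_i}(x_{i-1},y_i)\big). \tag{16}$$

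Let $\Sigma$ consist of everything in $X$ except $y_1,\dots,y_q$. Under hypothesis 0 and given $\Sigma$, the $y_i$ are independent. The density of $y_i$ is proportional to $\kappa(y-z_i)\kappa(y+\ell_i-z_{i+1})$ for $i<q$, and equals $\kappa(y-z_q)$ for $i=q$. For all fixed $x$ and $y$, we have

$$\mathbb E_0[s_{z_i}(x,y_i)\mid\Sigma]=0\quad(1\le i\le q),\qquad\mathbb E_0[s_{z_{i+1}}(x_i,y)\mid\Sigma]=0\quad(1\le i<q). \tag{17}$$

Indeed, the first expectation is a multiple of $\int\kappa(t+\ell_i-z_{i+1})h(t-x)dt$, or of $\int h$ if $i=q$. The second is a multiple of $\int\kappa(t-\ell_i-z_i)\theta(t-z_{i+1})h(y-t)dt$. In each case, $h$ is integrated against a function with spectrum in $\{|u|\le2\}$, where $h^*$ vanishes.

Integrating $y_q,\dots,y_1$ in turn gives $\mathbb E_0[\mathcal L\mid\Sigma]=1$. So $\Sigma$ has the same law under both hypotheses.

**Step 2. Forgetting the order.** Call a permutation $\pi$ of $\{0,\dots,q\}$ *admissible* if it fixes $0$ and $q$ and, for each $i\geq 1$, the exit label of piece $\pi(i-1)$ is the entrance label of piece $\pi(i)$. The set $\mathcal A$ of admissible permutations depends only on $\Sigma$. For $\pi\in\mathcal A$, let $X^\pi$ list the pieces in the order $\pi$, each keeping its position in space. Then $X^\pi$ has the same unordered values and the same endpoint as $X$.

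The density in (16) is a product of one factor for each piece. So, under hypothesis 0, the map $X\mapsto X^\pi$ is a measure preserving bijection from $\{\pi\in\mathcal A\}$ onto $\{\pi^{-1}\in\mathcal A\}$. It also preserves $|\mathcal A|$. It follows that

$$\bar{\mathcal L}(X)=\frac1{|\mathcal A|}\sum_{\pi\in\mathcal A}\mathcal L(X^\pi)$$

is the likelihood ratio on the $\sigma$-field of events invariant under these rearrangements. The observation is measurable for this $\sigma$-field. By data processing, Jensen's inequality and Step 1,

$$\mathrm{KL}(P_1,P_0)\le\mathbb E_1\ln\bar{\mathcal L}\le\mathbb E_1\ln\mathbb E_1[\bar{\mathcal L}\mid\Sigma]=\mathbb E_0\ln\mathbb E_0[\mathcal L\bar{\mathcal L}\mid\Sigma]. \tag{18}$$

**Step 3. A uniform admissible order.** Fix $\Sigma$, let $\pi$ be uniform on $\mathcal A$, and let $n_z$ be the number of switches with label $z$. An *arc* is an ordered pair $e=(i,j)$ of distinct pieces such that the exit label of $i$ is the entrance label of $j$. This common label is denoted by $z(e)$. Let $E(\pi)$ be the set of arcs $(\pi(i-1),\pi(i))$. We claim that, for every set $E$ of arcs,

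$$\mathbb P\big(E\subset E(\pi)\big)\le\prod_{e\in E}\frac6{n_{z(e)}}. \tag{19}$$

The proof uses block switches, as in Diaconis and Freedman (1980). Condition on $E\subset E(\pi)$, assuming this has positive probability. Let $e\notin E$ have label $z$, and suppose that $E$ has $t$ arcs with label $z$. Then $E(\pi)\setminus E$ has $k=n_z-t$ arcs with this label. If $k=0$, the arc $e$ cannot occur. Otherwise, cut the sequence of pieces at these $k$ arcs. This leaves an initial string, $k-1$ intermediate strings and a final string.

Each of the $(k-1)!$ orders of the intermediate strings gives an admissible permutation which contains $E$ and has the same strings. These classes partition the event $\{E\subset E(\pi)\}$. Within a class, $e$ can occur only when one specified string is immediately followed by another. For $k\ge2$, this has probability at most $1/(k-1)$. Thus the conditional probability of $e\in E(\pi)$ is at most $2/(n_z-t)$ for every $k\ge1$.

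Now add the arcs one at a time. For $t\le n_z$ we have
$$n_z(n_z-1)\cdots(n_z-t+1)\ge(n_z!)^{t/n_z}\ge(n_z/3)^t,$$
and (19) follows.

**Step 4. Expansion over graphs.** For an arc $e=(i,j)$, let $s_e=s_{z(e)}(x_i,y_j)$. Consider the multigraph on the pieces which has one red copy of every arc and one blue copy of each arc $(i-1,i)$. Expanding $\mathcal L(X)\mathcal L(X^\pi)$ gives

$$\mathbb E_0[\mathcal L\bar{\mathcal L}\mid\Sigma]=\sum_F\mathbb P\big(F_{\rm red}\subset E(\pi)\big)\ \mathbb E_0\Big[\prod_{e\in F}s_e\,\Big|\,\Sigma\Big],$$

where $F$ runs over the sets of coloured arcs. Components and cycles of $F$ are understood without orientation, and two parallel arcs form a cycle.

Suppose that a component of $F$ is a tree. It has a leaf $i\ne0$. The variable $y_i$ then appears in exactly one factor, and the expectation vanishes by (17). So only those $F$ count in which every component contains a cycle.

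Give weight $\eta$ to a blue arc and $6\eta/n_z$ to a red arc with label $z$. Let $\mathrm{wt}(F)$ be the product of the weights. By (19), the term indexed by $F$ is at most $\mathrm{wt}(F)$. As in a cluster expansion, decomposing into components yields

$$\mathbb E_0[\mathcal L\bar{\mathcal L}\mid\Sigma]\le\prod_{U}(1+\mathrm{wt}(U))\le\exp\Big(\sum_U\mathrm{wt}(U)\Big), \tag{20}$$

where $U$ runs over the connected sets of coloured arcs that contain a cycle.

**Step 5. Counting.** The arcs incident to a vertex have total weight at most $2\eta+6\eta+6\eta=14\eta$. Therefore the connected sets of $l$ arcs containing a given vertex have total weight at most $4^l(14\eta)^l$. To see this, explore such a set from the given vertex. Move along an unused arc when possible, and otherwise retrace the last forward move not yet retraced. There are at most $4^l$ patterns of forward and backward moves. Each forward move chooses an arc at the current vertex, and the backward moves are determined.

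The blue arcs form a path, so every cycle contains a red arc $(i,j)$. Removing this arc from $U$ leaves a connected set of $l\ge1$ arcs which contains both $i$ and $j$. Given $i$ and this set, there are at most $l$ choices for $j$. Hence

$$\sum_U\mathrm{wt}(U)\le\sum_{i=0}^{q-1}\frac{6\eta}{n_{z_{i+1}}}\sum_{l\ge1}l(56\eta)^l\le1344\,\eta^2R',\qquad R'=\sum_{i=1}^q\frac1{n_{z_i}} .$$

The quantity $R'$ is exactly the number of distinct labels. By (18) and (20), $\mathrm{KL}(P_1,P_0)\le C\varepsilon^2\mathbb E_0R'$.

It remains to bound $\mathbb E_0R'$. First, $\mathbb E_0R'\le\mathbb E_0q=pw$. Second, when label $z$ is first drawn under hypothesis 0, the walk lands in $z+[0,1)^d$ with probability $\int_{[0,1)^d}\kappa>0$. Summing over $z$ gives $\mathbb E_0R'\le C\,\mathbb E_0R_w$. □

### 8.4. Proof of Lemma 5.1.

Let $g_w=\sum_{j=0}^w\mathbb P(|S_j|\le1)$. Suppose that a cell is first visited at a time at most $w$. By the Markov property, the walk then spends on average at least $g_w$ of the instants $1,\dots,2w$ within distance 1 of this cell. Each point lies within distance 1 of at most $4^d$ cells. Hence $g_w\,\mathbb ER_w\le2\cdot4^dw$.

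Let $\vartheta$ be the self-convolution of the indicator of $\{|x|\le1/2\}$, normalized by $\vartheta(0)=1$. Then $\vartheta\le\mathbf 1_{|x|\le1}$, $\vartheta^*\ge0$, and $\vartheta^*\ge c$ on the unit ball. Since $\psi>0$, Fourier inversion gives $\mathbb P(|S_j|\le1)\ge c\int_{|u|\le1}\psi(u)^jdu$. By (H2) and (3),

$$\Delta g_w\ge c\int_{|u|\le1}\int_0^te^{-t'\Psi(u)}dt'\,du\ge c\int_{|u|\le1}\min(t,|u|^{-\alpha})du\ge cG(t).\qquad\square$$

### 8.5. Proof of Theorem 6.1.

For the upper bound, take $m=N^{1/(2a+2\beta\Delta+d)}$ in Proposition 4.1. Since $N\ge T/G(T)\to\infty$ and $b^{2d}=m^{-2a-d}$, we have $b\le b_0$ for $T$ large.

For the lower bound, we now put $N=T/G(\delta)$ and $m=N^{1/(2a+2\beta\Delta+d)}$. Taking $T_0$ large makes $m$ as large as needed.

**Step 1. The central process.** If $\alpha<2$, let $\sigma$ be the density with Fourier transform $e^{-|u|^\alpha}$, and let $r=d+\alpha$. If $\alpha=2$, let $\sigma$ be the density proportional to $(1+|x|^2)^{-d-2}$, and let $r=2d+4$. In both cases $\sigma\asymp\langle x\rangle^{-r}$; see (A4). With $\theta$ as in Section 8.3, the density $\kappa=\sigma\star\theta$ satisfies (6). Set

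$$\nu_0=f+\nu_{VG},\qquad\Psi_0(u)=1-(\sigma^*\theta^*)^2(u)+\tfrac\beta2\ln(1+|u|^2).$$

We have $\Psi_0\ge1-(\sigma^*)^2\ge c\rho^\alpha$. On the unit ball, the derivatives of order $j$ of $1-\sigma^*$, $1-\theta^*$ and $\ln(1+|u|^2)$ are $O(|u|^{\alpha-j})$ for $0\le j\le d$. For $1-e^{-|u|^\alpha}$ this is a direct computation. The other functions are even, of class $C^{d\vee2}$, and vanish at 0. Outside the unit ball, $\theta^*=0$. Finally, $\nu_0$ is smooth outside 0. So $\nu_0$ satisfies (H1)–(H4) with a fixed constant.

Let $\mu_0$ be the law of $L_\Delta$ under $\nu_0$, and let $\mu_{VG}$ be that of its variance Gamma part. Keeping only the event that the compound Poisson part jumps once gives $\mu_0\ge\Delta e^{-\Delta}f\star\mu_{VG}$. Some fixed ball has $\mu_{VG}$-mass at least $1/2$ for all $\Delta\le1$. For $y$ in this ball, (6) gives $f(x-y)\ge cf(x)$. Thus $\mu_0\ge pf\,dx$ with $p=c\Delta<1$.

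**Step 2. The alternatives.** Let $\Phi$ be a real even Schwartz function with $\Phi(0)=1$ and spectrum in $\{1\le|u|\le2\}$. Choose $r_1>0$ with $\Phi\ge1/2$ on $\{|x|\le r_1\}$. Then choose $A_1>2r_1$ such that
$$\sum_{z\in\mathbb Z^d\setminus\{0\}}\ \sup_{|x|\le r_1}|\Phi(x+A_1z)|\le1/8.$$
Let $x_1,\dots,x_{k}$ be the points of $(A_1/m)\mathbb Z^d$ in a fixed closed cube interior to $I$, so that $k\asymp m^d$. For $\omega\in\{0,1\}^k$ and $0<\lambda\le1$, set

$$\nu_\omega=\nu_0+g_\omega,\qquad g_\omega(x)=\lambda m^{-a}\sum_{i=1}^k\omega_i\big[\Phi(m(x-x_i))+\Phi(m(x+x_i))\big].$$

The $x_i$ stay in a bounded set, and $\sum_i\langle m(x\pm x_i)\rangle^{-d-1}\le C$. Hence, for all $j$ and $l$,

$$|\partial^jg_\omega(x)|\le C_{j,l}\,\lambda m^{|j|-a}\langle x\rangle^{-l}. \tag{21}$$

Since $f\ge c\langle x\rangle^{-r}$, we have $\nu_\omega\ge0$ for $m$ large. The Sobolev norm of $\chi g_\omega$ of integer order $l$ is $O(m^{l-a})$. By interpolation, its norm of order $a$ is bounded.

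The exponent of $\nu_\omega$ is $\Psi_0-g_\omega^*$. The function $g_\omega^*$ vanishes for $|u|<m$, and by (21) it is $O(m^{-a})$ together with its derivatives up to order $d$. So all the $\nu_\omega$ belong to $\mathcal C$ once $K$ exceeds a fixed constant.

The cubes $I$ and $-I$ are disjoint. For $m$ large, the reflected bumps therefore have total absolute value at most $1/8$ on $I$. If $\omega_i\ne\omega_i'$, it follows that $|g_\omega-g_{\omega'}|\ge\lambda m^{-a}/4$ within distance $r_1/m$ of $x_i$. These balls are disjoint and lie in $I$. Thus

$$\|\nu_\omega-\nu_{\omega'}\|_I^2\ge c\lambda^2m^{-2a-d}\,\#\{i:\omega_i\ne\omega'_i\}. \tag{22}$$

**Step 3. The step laws.** Let $\mu_\omega$ be the law of $L_\Delta$ under $\nu_\omega$. The difference $\mu_\omega-\mu_0$ has Fourier transform $e^{-\Delta\Psi_0}(e^{\Delta g_\omega^*}-1)$, which vanishes for $|u|<m$. Its density is

$$\sum_{l\ge1}\frac{\Delta^l}{l!}\,\mu_0\star g_\omega^{\star l}.$$

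On the spectrum of $g_\omega$, we have $e^{-\Delta\Psi_0(u)}=e^{-\Delta}(1+|u|^2)^{-\beta\Delta/2}$. So $\mu_0\star g_\omega$ has the same form as $g_\omega$, with $\Phi$ replaced by $e^{-\Delta}m^{-\beta\Delta}\Phi_m$, where
$$\Phi_m^*(u)=\Phi^*(u)(m^{-2}+|u|^2)^{-\beta\Delta/2}.$$
The functions $\Phi_m$ are bounded in the Schwartz space. As in (21), we get $|\mu_0\star g_\omega|\le C\lambda m^{-a-\beta\Delta}\langle x\rangle^{-r}$. Each further convolution with $g_\omega$ multiplies this bound by at most $\int\langle y\rangle^r|g_\omega(y)|dy$, which is less than 1 for $m$ large.

Hence $\mu_\omega=\mu_0+ph\,dx$, where $h$ satisfies the assumptions of Theorem 5.1 with $\varepsilon=C\lambda m^{-a-\beta\Delta}$.

**Step 4. Rounded stamps.** Let $w=\max(1,\lfloor\delta/\Delta\rfloor)$ and $\tau_j=w\Delta\lceil j/w\rceil$. The errors are at most $(w-1)\Delta\le\delta$. These stamps divide the sample into at most $2n/w$ batches, each of length at most $w$.

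For each batch, reveal its unordered values and its endpoint, both measured from the endpoint of the previous batch. These summaries are independent, and they determine the data. Let $\mathbb P_\omega$ be the law of the data under $\nu_\omega$. Theorem 5.1 gives

$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_0)\le C\varepsilon^2\,\frac nw\min(pw,\mathbb E_0R_w)\le C\varepsilon^2N\le C\lambda^2m^d .$$

For the second inequality, use $np\le CT$ when $\delta\le2$. When $\delta>2$, use Lemma 5.1 with $t=w\Delta\in[\delta/2,\delta]$.

Finally, restrict $\omega$ to the set given by (A5). The logarithm of its cardinality is at least $cm^d$. By (22), its elements are separated by at least $c\lambda^2m^{-2a}$ in squared distance. For a small fixed $\lambda$, (A6) yields $\mathcal R(\delta)\ge cm^{-2a}=c\,(G(\delta)/T)^s$. □

## 9. Appendix.

The following classical results are used above.

**(A1)** A symmetric Lévy process with exponent $\Psi$ is transient if and only if $\int_{|u|\le1}du/\Psi(u)<\infty$ (Sato (1999), Section 37).

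**(A2)** For real martingale differences $(D_l)$ with respect to $(\mathcal F_l)$, and an absolute constant $C$,
$$\mathbb E\Big(\sum_lD_l\Big)^4\le C\,\mathbb E\Big(\sum_l\mathbb E[D_l^2\mid\mathcal F_{l-1}]\Big)^2+C\sum_l\mathbb ED_l^4$$
(Hall and Heyde (1980), Theorem 2.12).

**(A3)** Let $F$ be continuous, with $|F|\le C\langle x\rangle^{-r}$ for some $r>d$, and with spectrum in $\{|u|\le2\}$. Then $\sum_{z\in\mathbb Z^d}F(x-z)=\int F$ for all $x$. Indeed, the sum is continuous and periodic, and its nonconstant Fourier coefficients vanish.

**(A4)** For $0<\alpha<2$, the density with Fourier transform $e^{-|u|^\alpha}$ is positive, continuous, and equivalent to a positive multiple of $|x|^{-d-\alpha}$ at infinity (Blumenthal and Getoor (1960)).

**(A5)** For $k\ge8$, there is a subset of $\{0,1\}^k$ containing 0 and at least $2^{k/8}$ other points, with mutual Hamming distances at least $k/8$ (Tsybakov (2009), Lemma 2.9).

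**(A6)** Consider $M+1\ge3$ parameters at mutual distances at least $2t$, whose laws satisfy $\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le(\ln M)/16$ for all $j$. Then every estimator has maximal quadratic risk at least $ct^2$, where $c>0$ is absolute (Tsybakov (2009), Theorem 2.5).
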